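# Quantile-Only Regression under Noise Masking: Thresholds for Point Identification and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed set of group quantiles does not identify a linear model for group means. We show that it can if independent noise with a published distribution is added to the outcomes before tabulation, and we determine how much noise is needed. The number of groups is fixed, and the outcomes have arbitrary distributions on $[0,1]$. For $K$ quantile levels whose distance from zero and one is of larger order than $K^{-2}$, the least noise standard deviation that gives point identification is $(1+o(1))/K$. For evenly spaced levels and large $K$, suitable noise of variance $O(K^{-2/3})$ permits root-$N$ estimation with excess asymptotic variance $O(K^{-2/3})$. Noise of variance $o(K^{-2/3})$ makes the normalized asymptotic minimax risk diverge with $K$. With evenly spaced levels and masking, any sequence $K\to\infty$ with $K=o(N^{1/2})$, however slow, attains the first-order accuracy of the unmasked group means.

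## 1 Introduction

Statistical releases often describe each group by a few quantiles, although their users want to regress group means on covariates. Iwasawa and Nakanishi (2026), henceforth IN, study this problem. Their Theorem 3 shows that no fixed quantile grid identifies the coefficients. By their Corollary 3, $K$ evenly spaced quantiles of an outcome in $[0,1]$ confine its mean to an interval of length $1/(K+1)$. Their Corollary 2 recovers the accuracy of the group sample means when the quantile functions have bounded second derivatives and $K/N^{1/4}\to\infty$, where $N$ is the total sample size.

Rearranging the grid cannot improve the order of the identification error behind this last condition. Starting from a linear quantile function, one can insert a bump in every gap that keeps the second derivative bounded and moves the mean by order $K^{-2}$. An improvement must therefore come from another part of the disclosure design.

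We consider masking, a common confidentiality measure in which random noise is added to each record. Because the noise enters before the quantiles are computed, it can increase the information in the released table. Three questions arise. Can small noise restore point identification at a fixed grid? How small can it be? And how much more is needed for accurate estimation?

The answers below concern outcomes in $[0,1]$, a fixed number of groups, and independent additive noise.

First, the least noise standard deviation that gives point identification is $(1+o(1))/K$. To first order, this equals the length of IN's identified interval for an even grid. The threshold is the same for every grid whose extreme levels are much farther than $K^{-2}$ from zero and one. The construction works for all outcome distributions, while the lower bound holds even for smooth positive densities.

Second, accurate estimation has a higher threshold. On an even grid with large $K$, noise of variance $O(K^{-2/3})$ gives an estimator whose asymptotic variance exceeds the unmasked benchmark by $O(K^{-2/3})$. The exponent $2/3$ is optimal in the sense that noise of smaller order makes the normalized minimax risk diverge.

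Third, the requirement $K/N^{1/4}\to\infty$ disappears under masking. Any even grid with $K\to\infty$ and $K=o(N^{1/2})$ gives the limit distribution in IN's Corollary 2, without smoothness. Standard errors require no density estimation.

The closest idea is dithering, in which noise makes a quantizer with fixed, evenly spaced thresholds unbiased (Schuchman, 1964; Gray and Stockham, 1993). In the same spirit, the median of $Y+U$ equals $EY$ when $Y\in[0,1]$ and $U$ is uniform on $[-1,1]$. Chen et al. (2020) show that an expected median approaches a mean as the scale of added noise tends to infinity. Here the noise tends to zero, and the thresholds are quantiles of an unknown distribution, so the designer cannot place them. Noise is also used to protect microdata (Fuller, 1993) and to smooth quantiles of counts (Machado and Santos Silva, 2005). We know of no earlier result on the least noise that makes $K$ quantiles identify a mean.

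The proofs draw on classical harmonic analysis. The upper bounds use the Fejér–Korovkin kernel (Butzer and Nessel, 1971) and the approach of Mhaskar, Narcowich and Ward (2001) to positive quadrature at scattered nodes. The identification lower bound uses the link between translation invariance and exponential polynomials (Anselone and Korevaar, 1964) and a rank count of the Szegő type (Grenander and Szegő, 1958). It also needs a version of Bohman's (1960) variance inequality in which only the measure of the Fourier support is restricted, which we prove. Battagliola and Peralta (2026a,b) study related least-variance problems for two families of exponential-polynomial densities on a half-line.

Section 2 gives the model and estimator. Section 3 treats identification, Section 4 treats efficiency, and Section 5 concludes. Proofs and technical lemmas are in Supplemental Materials A and B.

## 2 Model and Estimation

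We use IN's model, conditional on the group sizes, with a known support bound. Let $\mathcal P$ be the set of all distributions on $[0,1]$. Let $\mathcal S\subset\mathcal P$ consist of those with a strictly positive $C^\infty$ density on $[0,1]$. Members of $\mathcal S$ satisfy IN's smoothness and density conditions. Write $m(F)$ for the mean of $F$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1 (Sampling and Design).** The number of groups $G$ is fixed. All outcomes are independent, and the $n_g$ outcomes in group $g$ have distribution $F_g\in\mathcal P$ with $m(F_g)=X_g'\beta_0$. The first coordinate of each $X_g$ is one. With $N=\sum_gn_g$, we have $n_g/N\to\pi_g>0$, and $\Sigma_X=\sum_g\pi_gX_gX_g'$ is positive definite.

**Assumption 2 (Masking).** Each outcome $Y_i$ is replaced by $Z_i=Y_i+U_i$. The $U_i$ are i.i.d. and independent of the outcomes. Their distribution function $H$, called the *mask*, is known and has mean zero and finite variance $\sigma_H^2$. For levels $0<\tau_1<\dots<\tau_K<1$, the release contains $n_g$, $X_g$, and the order statistics $\hat z_{gk}$ of ranks $\lceil n_g\tau_k\rceil$ among the masked outcomes of each group.

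Write $F^H$ for the distribution function of $Y+U$ when $Y\sim F$. The masked population quantiles are $z_k(F)=\inf\{z:F^H(z)\ge\tau_k\}$. As in IN, identification means identification from population quantiles.

Fix $\delta\in(0,1/2]$ and an integer $d\ge1$, and put
$$P=1+2\delta,\qquad W=(-\delta,1+\delta).$$
Let $\mathbb T_d$ be the space of real trigonometric polynomials of period $P$ and degree at most $d$. A *trigonometric mask* has density $T(u)\mathbf 1\{|u|\le1+\delta\}$, where $T\in\mathbb T_d$ is even and nonnegative. Let $\kappa>0$ be the average of $T$ over a period.

Call weights $w_1,\dots,w_K$ *exact* for nodes $x_1,\dots,x_K$ if $w_k=0$ whenever $x_k\notin W$ and
$$\sum_kw_kp(x_k)=\frac1P\int_Wp\qquad\text{for all }p\in\mathbb T_d.$$

**Lemma 1 (Exact Mean Reconstruction).** *For a trigonometric mask, any $F\in\mathcal P$, and any nodes with exact weights,*
$$m(F)=\sum_kw_k\Bigl\{x_k-\frac{F^H(x_k)-1/2}{\kappa}\Bigr\}.\tag{1}$$

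Given a rule $w(\cdot)$ for choosing exact weights, put $\hat w_g=w(\hat z_g)$ and
$$\hat m_g=\sum_k\hat w_{gk}\Bigl\{\hat z_{gk}-\frac{\tau_k-1/2}{\kappa}\Bigr\},\qquad \hat\beta=\Bigl(\sum_gn_gX_gX_g'\Bigr)^{-1}\sum_gn_gX_g\hat m_g .$$
If the rule is undefined at $\hat z_g$, set $\hat m_g=1/2$. Otherwise (1) gives
$$\hat m_g-m(F_g)=\kappa^{-1}\sum_k\hat w_{gk}(\xi_{gk}-\tau_k),\qquad \xi_{gk}=F_g^H(\hat z_{gk}).\tag{2}$$
There is no discretization term in (2). Moreover, the $\xi_{gk}$ are uniform order statistics whatever $F_g$ is.

Let $\Gamma_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$ and $w_g=w(z(F_g))$. Define
$$s_g^2=\kappa^{-2}w_g'\Gamma w_g,\qquad \hat s_g^2=\kappa^{-2}\hat w_g'\Gamma\hat w_g .$$

**Lemma 2 (Asymptotic Normality).** *Under Assumptions 1 and 2, fix $K$ and a trigonometric mask. Suppose that the weight rule is defined near each $z(F_g)$ and continuous at that point. Then $\hat s_g^2\to_p s_g^2$ and*
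$$\sqrt N(\hat\beta-\beta_0)\to_d\mathcal N\Bigl(0,\ \Sigma_X^{-1}\Bigl[\sum_g\pi_gs_g^2X_gX_g'\Bigr]\Sigma_X^{-1}\Bigr).\tag{3}$$

## 3 Fixed Quantile Disclosure: The Identification Threshold

Assumptions 1 and 2 hold from now on. This section considers one grid for each $K$. Put $\tau_*=\min(\tau_1,1-\tau_K)$.

**Assumption 3 (Extreme Levels).** $K^2\tau_*\to\infty$ as $K\to\infty$.

Evenly spaced grids satisfy this condition.

### 3.1 Point Identification

**Theorem 1 (Point Identification with Noise of Size $1/K$).** *Under Assumption 3, for every sufficiently large $K$ there is a trigonometric mask with*
$$\sigma_H^2=K^{-2}\{1+O(K^{-1/4})\}$$
*that point identifies $\beta_0$ for all $F_1,\dots,F_G\in\mathcal P$. With this $K$ fixed and a suitable weight rule, the conclusions of Lemma 2 hold for all such distributions.*

### 3.2 Non-identification

Call $F\in\mathcal S$, with density $f$, *ambiguous* if there is a polynomial $b$ with $\int_0^1b=0$ and $\int_0^1yb(y)\,dy=1$ such that $f+tb$ has the same masked quantiles as $f$ for all small $|t|$. The mean of $f+tb$ is $m(F)+t$, so a mask that identifies the mean on $\mathcal S$ admits no ambiguous distribution.

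**Proposition 1 (Rigidity of Identifying Masks).** *Fix any grid. Suppose that no member of $\mathcal S$ is ambiguous and that $\Pr(|U|\ge\delta)<\tau_*$ for some $\delta\in(0,1/5)$. Then on $(-1+4\delta,1-4\delta)$ the mask has a density that solves a nontrivial homogeneous linear differential equation with constant coefficients and order at most $K$.*

In particular, Gaussian, Laplace and uniform masks do not identify the mean once their scale is small enough. Proposition 1 also yields the converse to Theorem 1.

**Theorem 2 (Non-identification below the Threshold).** *Under Assumption 3, fix $\varepsilon\in(0,1)$. For every sufficiently large $K$, every mask with $\sigma_H\le(1-\varepsilon)/K$ admits an ambiguous $F\in\mathcal S$. If all groups have distribution $F$, the identified set for $\beta_0$ contains an open ball, even when candidate distributions are restricted to $\mathcal S$.*

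**Corollary 1 (Least Identifying Noise).** *Under Assumption 3, the infimum of $\sigma_H$ over masks that point identify $\beta_0$ is $(1+o(1))/K$, whether the group distributions range over $\mathcal P$ or over $\mathcal S$.*

**Remark 1.** Some condition on the extreme levels is necessary. Suppose $\tau_1<1/2$. Let $U$ be uniform on $[-2,0]$ with probability $2\tau_1$ and zero otherwise. Then $F^H(z)=\tau_1\{z-m(F)+2\}$ on $[-1,0)$, and $z_1(F)=m(F)-1$. After centering, this is an identifying mask of variance at most $8\tau_1/3$. It beats the threshold if $\tau_1=o(K^{-2})$.

## 4 Asymptotic Theory: The Efficiency Threshold

Theorem 1 does not bound the asymptotic variance uniformly in $K$. This section determines the order of noise needed for such a bound. The grid is $\tau_k=k\Delta$ with $\Delta=1/(K+1)$.

For a fixed vector $\lambda\ne0$, define
$$\mathcal R_K(H)=\liminf_{N\to\infty}\ \inf_{\tilde\beta}\ \sup\ N\,E\{\lambda'(\tilde\beta-\beta_0)\}^2 .$$
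The infimum is over all estimators based on the release. The supremum is over all group distributions and coefficients satisfying Assumption 1. Let $\bar\beta$ be the infeasible estimator obtained by replacing each $\hat m_g$ in $\hat\beta$ by the unmasked sample mean.

### 4.1 Efficient Estimation

**Theorem 3 (Near Efficiency and Full Efficiency).** *For every sufficiently large $K$, there are a trigonometric mask $H_K$ with $\sigma_{H_K}^2\le CK^{-2/3}$ and a rule with nonnegative weights that have the following properties for all $F_1,\dots,F_G\in\mathcal P$.*

*(i) For fixed $K$, the conclusions of Lemma 2 hold with*
$$0\le s_g^2-\operatorname{Var}_{F_g}(Y)\le CK^{-2/3}.$$
*Moreover, $\mathcal R_K(H_K)\le CG\,\lambda'\Sigma_X^{-1}\lambda$.*

*(ii) If $K=K_N\to\infty$ and $K_N=o(N^{1/2})$, then*
$$\hat\beta-\bar\beta=o_p(N^{-1/2}),\qquad \hat s_g^2\to_p\operatorname{Var}_{F_g}(Y).$$

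Part (ii) gives IN's centered normal approximation, with feasible standard errors, even for $K_N$ of order $\log\log N$. The outcomes may be discrete.

### 4.2 Lower Bound

**Theorem 4 (Cost of Insufficient Noise).** *There are absolute constants $c_0,c>0$ such that, if $K^{-1}\le v\le c_0K^{-2/3}$, every mask with $\sigma_H^2\le v$ satisfies*
$$\mathcal R_K(H)\ge\frac{c}{K^2v^3}\,\lambda'\Sigma_X^{-1}\lambda .$$
*The bound remains true if the group distributions are restricted to $\mathcal S$.*

Taking $v=\max(\sigma_H^2,K^{-1})$ shows that $\mathcal R_K(H)\to\infty$ along every sequence of masks with $\sigma_H^2=o(K^{-2/3})$. Thus the order of the noise in Theorem 3 cannot be reduced. The distributions used in the proof depend on $K$ and have density of order $v$ on most of $[0,1]$.

The exponent has a simple explanation. Where the outcome has little mass, noise of variance $v$ places only about $vK$ quantiles. Their spacing is about $1/(vK)$. The noise bridges these gaps only if $\sqrt v$ is at least of that order, that is, if $v\gtrsim K^{-2/3}$.

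## 5 Conclusion

For bounded outcomes, masking removes the identification failure under fixed quantile disclosure. Under Assumption 3, the required standard deviation is asymptotically $1/K$. On an even grid, a bounded worst-case risk requires standard deviation of order $K^{-1/3}$, and that order also gives near efficiency.

The results have limits. They describe large $K$, and the constants in Section 4 are too crude to guide a release of quartiles or deciles. They require masking before tabulation, so they do not apply to existing unmasked tables. We claim no formal privacy guarantee. The efficiency threshold for uneven grids and for nonadditive masking remains open.

## Supplemental Material A: Proofs

Group subscripts are dropped when only one group is involved.

### A-1 Proof of Lemma 1

For $|u|\le1+\delta$, symmetry gives $H(u)=1/2+\kappa u+S(u)$, where $S\in\mathbb T_d$ has average zero. If $x\in W$ and $y\in[0,1]$, then $|x-y|<1+\delta$. Hence
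$$F^H(x)=\tfrac12+\kappa\{x-m(F)\}+E\,S(x-Y),\qquad x\in W.$$
As a function of $x$, the last term belongs to $\mathbb T_d$ and has average zero. Exact weights annihilate it and sum to one, which proves (1). ∎

### A-2 Proof of Lemma 2

The mask has an almost everywhere positive density on an interval longer than one. Hence $F^H$ is continuous, and it is strictly increasing on its support, which is an interval. It follows that $\hat z\to_pz(F)$ and $\hat w\to_pw$.

The uniform order statistics satisfy $\sqrt n(\xi-\tau)\to_d\mathcal N(0,\Gamma)$. By (2), $\sqrt n\{\hat m-m(F)\}\to_d\mathcal N(0,s^2)$, and clearly $\hat s^2\to_ps^2$. Independence across groups gives (3). ∎

### A-3 Proof of Theorem 1

Take $\delta=K^{-1/4}$ and $d=\lfloor(K-1)/2\rfloor$. With $J$ as in Lemma B.1, set $T=J/\int_{-1-\delta}^{1+\delta}J$.

Every $u$ with $\delta\le|u|\le1+\delta$ is at distance at least $\delta$ from $P\mathbb Z$. Lemma B.1 therefore gives
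$$\int_{\delta\le|u|\le1+\delta}J\le C(d\delta)^{-3}=O(K^{-9/4}).$$
The normalizing integral is $1+O(K^{-9/4})$, and
$$\sigma_H^2=\frac{(1+2\delta)^2}{4(d+2)^2}+O(K^{-9/4})=K^{-2}\{1+O(K^{-1/4})\}.$$

For large $K$, Assumption 3 gives $\Pr(|U|\ge\delta)<\tau_*$. Thus $F^H(-\delta)<\tau_1$ and $F^H(1+\delta)>\tau_K$ for every $F\in\mathcal P$. All the $z_k(F)$ lie in $W$. They are distinct because $F^H$ is continuous, so they are distinct modulo $P$.

Trigonometric interpolation at the first $2d+1$ nodes is uniquely solvable. Integrating the interpolant gives exact weights that depend continuously on the nodes. Since $F^H(z_k(F))=\tau_k$, formula (1) identifies every group mean and hence $\beta_0$. Lemma 2 gives the remaining assertions. ∎

### A-4 Proof of Proposition 1

Work in $L^2[0,1]$ modulo constants. Let $\iota\ne0$ be the class of the function $y\mapsto y$, and let $\gamma(z)$ be the class of $y\mapsto H(z-y)$. The map $\gamma$ is continuous.

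**Step 1: a spanning condition.** We claim that
$$\iota\in\operatorname{span}\{\gamma(z_k(F)):k\le K\}\qquad\text{for every }F\in\mathcal S.\tag{A.1}$$
Suppose this fails at $F$, and write $z_k=z_k(F)$. Since polynomials are dense in $L^2$, there is a polynomial $b$ with
$$\int b=0,\qquad\int yb(y)\,dy=1,\qquad\int H(z_k-y)b(y)\,dy=0\quad(k\le K).$$
For small $|t|$, the distribution $F_t$ with density $f+tb$ belongs to $\mathcal S$ and satisfies $F_t^H(z_k)=F^H(z_k)=\tau_k$. The two masked laws are mutually absolutely continuous, so $z_k$ remains the leftmost solution of this equation. Hence $F$ is ambiguous, contrary to the hypothesis.

**Step 2: moving one quantile.** Let $I$ be either $(\delta,4\delta)$ or $(1-4\delta,1-\delta)$, and define
$$\mathcal O=\{F\in\mathcal S:F^H(\inf I)<\tau_1,\ F^H(\sup I)>\tau_K\}.$$
This set is nonempty, because it contains any member of $\mathcal S$ with almost all its mass in the middle third of $I$. For $F\in\mathcal O$, all the quantiles lie in $I$. The function $F^H$ is strictly increasing on $I$, since $I\subset(\delta,1-\delta)$ and $\Pr(|U|<\delta)>0$.

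Choose $F\in\mathcal O$ to maximize the dimension of the span in (A.1). Let $\{\gamma(z_k):k\in B\}$ be a basis of that span. The expansion of $\iota$ in this basis has a nonzero coefficient at some index $j$. Choose a polynomial $b$ with $\int b=0$ and
$$\int H(z_k-y)b(y)\,dy=\mathbf 1\{k=j\},\qquad k\in B.$$
For $x$ near $z_j$, put
$$t(x)=\frac{\tau_j-F^H(x)}{\int H(x-y)b(y)\,dy}.$$
Then $t(x)\to0$ as $x\to z_j$. For $x$ close enough to $z_j$, the density $f+t(x)b$ defines a member of $\mathcal O$. Its $j$th quantile is $x$, and its $k$th quantile is $z_k$ for $k\in B\setminus\{j\}$.

The vectors $\gamma(x)$ and $\gamma(z_k)$, $k\in B\setminus\{j\}$, remain independent for $x$ near $z_j$. By maximality and (A.1), their span contains $\iota$. The coefficient of $\gamma(x)$ is nonzero by the choice of $j$. Solving for $\gamma(x)$ shows that
$$\gamma(x)\in\operatorname{span}\{\gamma(z_k):k\in B\}\qquad\text{for all }x\text{ near }z_j .$$

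**Step 3: the differential equation.** Differentiate in $y$ in the sense of distributions. For $x$ near $z_j$, the distributions $H'(x-\cdot)$ on $(0,1)$ lie in one space of dimension at most $K$. This space is closed, so it also contains their derivatives in $x$.

Therefore $H^{(i)}(z_j-\cdot)$, $i=1,\dots,K+1$, are linearly dependent. In other words, $H'$ solves a nontrivial constant-coefficient equation of order at most $K$ on $(z_j-1,z_j)$. Every distributional solution of such an equation is the restriction of an entire solution.

For the two choices of $I$, the interval $(z_j-1,z_j)$ contains $(-1+4\delta,\delta)$ and $(-\delta,1-4\delta)$, respectively. The two entire solutions agree on $(-\delta,\delta)$ and hence coincide. ∎

### A-5 Proof of Theorem 2 and Corollary 1

Suppose that, along a subsequence of $K$, there are masks with $\sigma_H\le(1-\varepsilon)/K$ and no ambiguous distribution. Put $V_K=KU$. Along a further subsequence, $V_K$ converges in distribution to some $V$ with $EV^2\le(1-\varepsilon)^2$. Let $\varphi$ be the characteristic function of $V$.

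Fix $\delta\in(0,1/5)$ and put $L=1-4\delta$. Eventually $\Pr(|U|\ge\delta)\le(K\delta)^{-2}<\tau_*$. By Proposition 1, the mask then agrees on $(-L,L)$ with an entire function $h$ whose translates span a space of dimension at most $K$. The kernel $h(x-y)$ on $(0,L)^2$ thus has rank at most $K$.

After rescaling by $K$, Lemma B.3 gives $|\{\varphi\ne0\}|\le2\pi/L$. Letting $\delta\to0$ gives $|\{\varphi\ne0\}|\le2\pi$, which contradicts Lemma B.4. This proves the existence of an ambiguous $F$.

If all groups have distribution $F$, then $\beta_0=(m(F),0,\dots,0)'$. For any $\beta$ near $\beta_0$, give group $g$ the density $f+X_g'(\beta-\beta_0)\,b$. These densities belong to $\mathcal S$, have means $X_g'\beta$, and reproduce all the masked quantiles. This proves Theorem 2. Corollary 1 follows from Theorems 1 and 2. ∎

### A-6 Proof of Theorem 3

**Step 1: the mask and the weights.** Take $\delta=1/2$, so that $P=2$. Put $d=\lfloor K^{1/3}\rfloor$ and $\eta=26d\Delta$, with $K$ large enough that $\eta\le1/6$. Define
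$$T=\eta+(1-3\eta)\,J\Big/\int_{-3/2}^{3/2}J .$$
By Lemma B.1, $\sigma_H^2\le C(\eta+d^{-2})\le CK^{-2/3}$. Also $\kappa\ge1/8$ and $\kappa\to1/2$.

For every $F\in\mathcal P$, the masked density is at least $\eta$ on $W$. Call nodes $x$ *regular* if $\max_k|F^H(x_k)-\tau_k|<\Delta/2$. Regular nodes form a neighborhood of $z(F)$.

An interval containing none of a regular set of nodes has masked probability at most $2\Delta$. Hence every point of $W$ is within $2\Delta/\eta=1/(13d)<1/(4\pi d)$ of a node in $W$. We use the weight rule of Lemma B.2, which is defined and continuous at regular nodes. Lemma 2 therefore applies.

**Step 2: the variance.** Let $w$ be any nonnegative exact weights, and put $\nu=\sum_kw_k\delta_{x_k}$, where $\delta_x$ is the unit mass at $x$. Regard $\nu$ as a probability measure on the circle $\mathbb R/2\mathbb Z$. Its Fourier coefficients of orders $1,\dots,d$ vanish. The Erdős–Turán inequality, stated in Supplemental Material B, gives
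$$\bigl|\nu(I)-|I|/2\bigr|\le C/d\qquad\text{for every interval }I\subset W.\tag{A.2}$$
Define $\psi(z)=\kappa^{-1}\sum_kw_k\mathbf 1\{x_k<z\}$. By (A.2),
$$|\psi(z)-\psi(z')|\le C(|z-z'|+1/d)\qquad(z,z'\in\mathbb R).$$
Applying (1) to point masses shows that $E\psi(y+U)-y$ is constant for $y\in[0,1]$. Consequently,
$$0\le\operatorname{Var}\psi(Z)-\operatorname{Var}Y=E\operatorname{Var}\{\psi(Z)\mid Y\}\le E\{\psi(Y+U)-\psi(Y)\}^2\le CK^{-2/3}.\tag{A.3}$$
At the population quantiles, $\operatorname{Var}\psi(Z)=s^2$. This proves the variance bound in (i).

**Step 3: the risk.** Let $D=\max_k|\xi_k-\tau_k|$. It exceeds the Kolmogorov–Smirnov distance of the uniform sample by at most $1/n$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $ED^2\le C/n$. It also shows that $\Pr(D\ge\Delta/2)$ is exponentially small in $n$ for fixed $K$. Neither bound depends on $F$.

By (2), $|\hat m-m(F)|\le8D$ whenever the rule is defined. Otherwise $D\ge\Delta/2$ and the error is at most $1/2$. Thus
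$$\limsup_n\ \sup_{F\in\mathcal P}\ nE\{\hat m-m(F)\}^2\le C.$$
The Cauchy–Schwarz inequality across groups gives the bound on $\mathcal R_K(H_K)$.

**Step 4: increasing disclosure.** If $K_N=o(N^{1/2})$, the sample quantiles are regular with probability tending to one. Let $\alpha_n$ be the uniform empirical process of the variables $F^H(Z_i)$, and let $\hat\nu=\sum_k\hat w_k\delta_{\hat z_k}$. Since $\sqrt n(\xi_k-\tau_k)=-\alpha_n(\xi_k)+O(n^{-1/2})$ uniformly in $k$, equation (2) becomes
$$\sqrt n\{\hat m-m(F)\}=-\kappa^{-1}\int\alpha_n(F^H(z))\,\hat\nu(dz)+O(n^{-1/2}).$$

Fix $\epsilon>0$. By Donsker's theorem, there is $L_\epsilon$ such that, for large $n$ and with probability at least $1-\epsilon$, the process $\alpha_n$ is uniformly within $\epsilon$ of an $L_\epsilon$-Lipschitz function on $[0,1]$. The composition of that function with $F^H$ has total variation at most $L_\epsilon$.

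By (A.2) and integration by parts, replacing $\hat\nu$ by the uniform law on $W$ changes the integral by at most $2\epsilon+CL_\epsilon/d$. Since $d\to\infty$,
$$\sqrt n\{\hat m-m(F)\}=\frac1{2\kappa\sqrt n}\sum_i(Z_i^\circ-EZ_i^\circ)+o_p(1),$$
where $Z_i^\circ$ is the point of $[-1/2,3/2]$ nearest to $Z_i$. Now $E(Z_i^\circ-Y_i)^2\le\sigma_H^2\to0$ and $2\kappa\to1$. Hence $\sqrt n(\hat m-\bar Y)\to_p0$ in every group, which gives $\hat\beta-\bar\beta=o_p(N^{-1/2})$.

Finally, apply (A.3) with the nodes held at their sample values. The resulting variance is $\hat s^2$ with $\xi$ in place of $\tau$ in $\Gamma$, so it differs from $\hat s^2$ by at most $CD$. Therefore $|\hat s^2-\operatorname{Var}Y|\le C(K^{-2/3}+D)\to_p0$. ∎

### A-7 Proof of Theorem 4

We construct a perturbation that moves the mean by a fixed amount and is almost invisible at the disclosed quantiles.

**Step 1: a distribution with sparse quantiles.** Put $\eta=2000v$, which is at most $1/2$ if $c_0$ is small. Let $f_0\le20$ be a smooth density supported in $[0,0.1]$. Let $F\in\mathcal S$ have density $f=\eta+(1-\eta)f_0$ on $[0,1]$, and write $z_k=z_k(F)$.

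Chebyshev's inequality gives $\Pr(|U|\ge0.1)\le100v$. On $M=[0.2,0.9]$, the masked density is therefore at most $\eta+2000v=2\eta$.

Put $\ell=\Delta/\eta$. Since $v\ge1/K$, we have $\ell\le1/2000$. The quantiles in $M$ are at least $\ell/2$ apart, so there are at most $2/\ell$ of them. Set $r=\ell/500$. If $c_0$ is small, then
$$\rho:=\Pr(|U|>r/2)\le4v/r^2\le CK^2v^3\le1/12 .$$

**Step 2: cancellation at the quantiles in $M$.** Fix a smooth function $\phi_0$ with values in $[0,1]$, support in $[0.5,0.6]$, and integral $1/20$.

For each $z_k\in M$, choose a smooth bump $b_k$ with values in $[0,1]$ and total variation two. It equals one within distance $r/2$ of $z_k$ and vanishes at distance $r$ or more. These bumps have disjoint supports.

Index the matrix $B_{kl}=Eb_l(z_k-U)$ by the quantiles in $M$. Then
$$|1-B_{kk}|\le\rho,\qquad\sum_{l\ne k}B_{kl}\le\rho .$$
By the Neumann series, the system $(Ba)_k=E\phi_0(z_k-U)$ has a unique solution, and $\max_k|a_k|\le2$. Define
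$$\phi=\phi_0-\sum_ka_kb_k,\qquad\Phi(z)=E\phi(z-U).$$
Then $\Phi(z_k)=0$ for every $z_k\in M$. Also
$$\int\phi\ge\frac1{20}-2\cdot\frac2\ell\cdot2r\ge\frac1{30}.$$

**Step 3: decay of the correction.** We show that $|a_j|\le Cv$ whenever $z_j\in M\setminus(0.4,0.7)$. Fix such a $j$ and put $\omega_k=32v+(z_k-z_j)^2$.

If $l\ne k$ and $b_l(z_k-U)\ne0$, then $|U|>r$ and $|z_l-z_k|\le2|U|$. On this event $\omega_l\le2\omega_k+8U^2$. Because the bumps are disjoint,
$$\sum_l|(I-B)_{kl}|\,\omega_l\le3\rho\,\omega_k+8v\le\omega_k/2 .$$
The support of $\phi_0$ is at distance at least $0.1$ from $z_j$, so $\phi_0(x)\le100(x-z_j)^2$ for all $x$. Since $EU=0$, it follows that $E\phi_0(z_k-U)\le100\,\omega_k$.

The Neumann series in the norm $\max_k|a_k|/\omega_k$ now gives $|a_k|\le200\,\omega_k$. In particular, $|a_j|\le6400v$.

**Step 4: the remaining quantiles.** Write $\phi=\phi_1+\phi_2$, where $\phi_2$ collects the bumps centered in $M\setminus(0.4,0.7)$. With $\operatorname{TV}$ denoting total variation,
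$$\|\phi_1\|_\infty\le3,\quad\operatorname{TV}(\phi_1)\le C/\ell,\qquad\|\phi_2\|_\infty\le Cv,\quad\operatorname{TV}(\phi_2)\le Cv/\ell .$$
The support of $\phi_1$ is at distance at least $0.1$ from the complement of $M$. Outside $M$, the function $\Phi$ therefore equals
$$E[\phi_1(z-U)\mathbf 1\{|U|\ge0.1\}]+E\phi_2(z-U).$$
On the whole line, this last function is bounded by $Cv$ and has total variation at most $Cv/\ell$.

Put $\Phi_k=\Phi(z_k)$ and $\Phi_0=\Phi_{K+1}=0$. The indices with $z_k\in M$ form one block, on which $\Phi_k=0$. Hence $\max_k|\Phi_k|\le Cv$ and $\sum_k|\Phi_{k+1}-\Phi_k|\le Cv/\ell$. Therefore
$$\mathcal I:=\Delta^{-1}\sum_{k=0}^K(\Phi_{k+1}-\Phi_k)^2\le\frac{Cv^2}{\Delta\ell}\le CK^2v^3.\tag{A.4}$$

**Step 5: local asymptotic normality.** For small $|t|$, let $F_t\in\mathcal S$ have density $f-t\phi'$. Its mean is $m(F)+t\int\phi$, and $F_t^H=F^H-t\Phi$.

Transform the masked observations by $F^H$. This map is almost surely one-to-one under all these laws. The transformed observations have density $1+tq$ on $[0,1]$, where $\int q=0$ and $|q|\le\|\phi'\|_\infty/\eta$.

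Let $j_k=\lceil n\tau_k\rceil$, with $j_0=0$ and $j_{K+1}=n+1$, and set $\xi_0=0$ and $\xi_{K+1}=1$. For large $n$, the likelihood ratio of the released order statistics is
$$\prod_{k=1}^K\{1+tq(\xi_k)\}\ \prod_{k=0}^K(1+t\bar q_k)^{j_{k+1}-j_k-1},$$
where $\bar q_k$ is the average of $q$ over $[\xi_k,\xi_{k+1}]$. Under $t=0$,
$$\bar q_k\to_pq_k:=-(\Phi_{k+1}-\Phi_k)/\Delta,\qquad\sum_k(\xi_{k+1}-\xi_k)\bar q_k=0 .$$
For $t=u/\sqrt n$, the log likelihood ratio is thus
$$u\sqrt n\sum_k\{\Delta-(\xi_{k+1}-\xi_k)\}q_k-\tfrac12u^2\mathcal I+o_p(1).$$
The normalized spacings are asymptotically normal with covariance $\Delta I-\Delta^2\mathbf 1\mathbf 1'$, and $\sum_kq_k=0$. The coefficient of $u$ therefore converges in distribution to $\mathcal N(0,\mathcal I)$.

Now let $\beta^*=(m(F),0,\dots,0)'$. For $\beta$ near $\beta^*$, give group $g$ the distribution $F_{t_g}$ with $t_g=X_g'(\beta-\beta^*)/\int\phi$. This submodel satisfies Assumption 1 with coefficient $\beta$. It is locally asymptotically normal at rate $\sqrt N$, with information matrix $\mathcal I(\int\phi)^{-2}\Sigma_X$.

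The local asymptotic minimax theorem gives
$$\mathcal R_K(H)\ge\frac{(\int\phi)^2}{\mathcal I}\,\lambda'\Sigma_X^{-1}\lambda .$$
If $\mathcal I=0$, all local alternatives are asymptotically indistinguishable and the risk is infinite. The theorem follows from (A.4) and $\int\phi\ge1/30$. ∎

## Supplemental Material B: Technical Lemmas

Besides Farkas's lemma and Donsker's theorem, the proofs use four published results.

- **Bernstein's inequality** (Zygmund, 1959, Chapter X). A trigonometric polynomial $p$ of period two and degree at most $d$ satisfies $\int|p'|\le\pi d\int|p|$, with integrals over a period.
- **The Erdős–Turán inequality** (Montgomery, 1994, Chapter 1). A probability measure $\nu$ on $\mathbb R/\mathbb Z$ satisfies $|\nu(I)-|I||\le C\{d^{-1}+\sum_{j=1}^d|\hat\nu(j)|/j\}$ for every arc $I$.
- **The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The Kolmogorov–Smirnov distance of an i.i.d. sample of size $n$ exceeds $x$ with probability at most $2e^{-2nx^2}$.
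- **The local asymptotic minimax theorem** (van der Vaart and Wellner, 1996, Section 3.11). Under local asymptotic normality at rate $\sqrt N$ with nonsingular information matrix $\mathcal J$, every estimator sequence for $\lambda'\beta$ has limiting maximal normalized quadratic risk at least $\lambda'\mathcal J^{-1}\lambda$.

**Lemma B.1 (Fejér–Korovkin Kernel).** *For $1\le P\le2$ and $d\ge1$, there is an even nonnegative $J\in\mathbb T_d$, with integral one over a period, such that*
$$J(u)\le Cd^{-3}\operatorname{dist}(u,P\mathbb Z)^{-4},\qquad\int_{-P/2}^{P/2}u^2J(u)\,du=\frac{P^2}{4(d+2)^2}+O(d^{-3}).$$

*Proof.* Put $\alpha=\pi/(d+2)$ and
$$k(\theta)=\frac1{\pi(d+2)}\Bigl|\sum_{j=1}^{d+1}\sin(j\alpha)e^{ij\theta}\Bigr|^2=\frac{\sin^2\alpha}{\pi(d+2)}\cdot\frac{\cos^2\{(d+2)\theta/2\}}{(\cos\theta-\cos\alpha)^2}.$$
The first form shows that $k\le Cd$, and that $\int k=1$ and $\int k\cos\theta=\cos\alpha$ over $[-\pi,\pi]$. The second gives $k(\theta)\le Cd^{-3}\theta^{-4}$ for $2\alpha\le|\theta|\le\pi$. The bound $k\le Cd$ extends this to all $0<|\theta|\le\pi$.

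Since $\theta^2=2(1-\cos\theta)+O(\theta^4)$, we obtain $\int\theta^2k=\alpha^2+O(d^{-3})$. Take $J(u)=(2\pi/P)\,k(2\pi u/P)$. ∎

**Lemma B.2 (Positive Exact Weights).** *Let $P=2$. For distinct nodes $x$, let $w(x)$ minimize*
$$\sum_{k:\,x_k\in W}\frac{w_k^2}{\operatorname{dist}(x_k,\mathbb R\setminus W)}$$
*over nonnegative exact weights, when such weights exist. If every point of $W$ is within $1/(4\pi d)$ of a node in $W$, then $w(x)$ exists and the rule is continuous at $x$.*

*Proof.* Partition $W$ into the nearest-neighbor intervals $I_k$ of the nodes in $W$. For $p\in\mathbb T_d$, Bernstein's inequality gives
$$\sum_k\int_{I_k}|p-p(x_k)|\le\frac1{4\pi d}\int_W|p'|\le\frac14\int_W|p| .$$
If $p\ge0$ at these nodes, its negative part has integral at most $\frac14\int_W|p|$. Hence $\int_Wp\ge\frac12\int_W|p|$.

This has two consequences. First, applying it to $\pm p$ shows that only $p=0$ vanishes at all the nodes in $W$. The exactness equations therefore have full rank. Second, for small $\epsilon>0$, the functional $\frac12\int_Wp-\epsilon\sum_{x_k\in W}p(x_k)$ is nonnegative on every $p$ that is nonnegative at these nodes. Farkas's lemma then gives exact weights with $w_k\ge\epsilon$ at every node in $W$. The minimizer exists and is unique by strict convexity.

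Now let $x^{(j)}\to x$. By full rank, exact weights for $x$ that are positive at all nodes in $W$ are limits of nonnegative exact weights for $x^{(j)}$ with the same support. Such positive weights are dense in the feasible set at $x$. The limit superior of the optimal values is therefore at most the optimal value at $x$.

The vectors $w(x^{(j)})$ lie in the unit simplex. Boundedness of the objective forces $w_k(x^{(j)})\to0$ whenever $x_k\notin W$. Every limit point is thus feasible and optimal at $x$, and so equals $w(x)$. ∎

**Lemma B.3 (Rank and Fourier Support).** *Let $V_K\to_dV$ with $EV_K^2\le1$, let $\varphi$ be the characteristic function of $V$, and fix $L>0$. On $L^2(0,LK)$, with functions extended by zero, define $(A_Ku)(x)=Eu(x-V_K)$. If $\operatorname{rank}A_K\le K$ along a sequence $K\to\infty$, then $|\{\varphi\ne0\}|\le2\pi/L$.*

*Proof.* Let $\Omega$ be a finite union of compact intervals in the open set $\{\varphi\ne0\}$. Characteristic functions converge uniformly on $\Omega$. Hence the characteristic function $\varphi_K$ of $V_K$ satisfies $|\varphi_K|\ge\epsilon$ on $\Omega$, for some $\epsilon>0$ and all large $K$.

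Put $\Lambda=LK$. For each $t_j=2\pi j/\Lambda\in\Omega$, let $e_j(x)=\Lambda^{-1/2}e^{-it_jx}$. These are $|\Omega|\Lambda/(2\pi)+O(1)$ orthonormal functions. We have $A_Ke_j=\varphi_K(t_j)e_j+r_j$, where
$$\|r_j\|^2\le\frac1\Lambda\int_0^\Lambda\Pr\{x-V_K\notin(0,\Lambda)\}\,dx\le\frac{E|V_K|}\Lambda\le\frac1\Lambda .$$
On the span of the $e_j$, the operator $R$ defined by $Re_j=r_j$ thus has squared Hilbert–Schmidt norm $O(1)$.

Any $u$ in this span with $A_Ku=0$ satisfies $\|Ru\|\ge\epsilon\|u\|$. The space of such $u$ therefore has dimension $O(\epsilon^{-2})$. It follows that $K\ge|\Omega|LK/(2\pi)-O(1)$, so $|\Omega|\le2\pi/L$. Take the supremum over $\Omega$. ∎

**Lemma B.4 (Bohman's Bound under a Measure Constraint).** *If $EV^2<1$, the characteristic function $\varphi$ of $V$ satisfies $|\{\varphi\ne0\}|>2\pi$.*

*Proof.* Suppose instead that $|\{\varphi\ne0\}|\le2\pi$. Choose $s\in(0,1)$ with $EV^2\le s^2$, and put $b=\pi/s>\pi$.

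**Step 1: no zeros near the origin.** The function $\cos u+u^2/\pi$ is minimized at $u=\pm\pi/2$. Hence
$$\operatorname{Re}\varphi(t)\ge\frac1\pi\Bigl(\frac{\pi^2}4-s^2t^2\Bigr)>0\qquad(|t|<b/2).$$
Let $S$ consist of the points $t\ge b/2$ at which $\varphi$ is nonzero or has an isolated zero. Isolated zeros are countable and $|\varphi|$ is even, so $|S|\le\pi-b/2<b/2$.

**Step 2: a lattice of zeros.** The set of $t\in(b/2,b)$ having a positive integer multiple in $S$ has measure at most
$$\sum_{j\ge1}\frac1j\,\bigl|S\cap(jb/2,jb)\bigr|=\int_S\ \sum_{x/b<j<2x/b}\frac1j\,dx\le|S|<b/2 .$$
Here the inner sum is at most $\sum_{j=i}^{2i-1}1/j\le1$, where $i$ is its smallest index.

Thus some $t_0\in(b/2,b)$ has the property that every nonzero multiple of $t_0$ is a nonisolated zero of $\varphi$. Since $\varphi\in C^2$, Taylor's formula shows that $\varphi'$ and $\varphi''$ also vanish at these points.

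**Step 3: periodization.** Let $\mu$ be the law of $V$ and put $a=\pi/t_0>s$. Reduce the measures $\mu(dx)$ and $x^2\mu(dx)$ modulo $2a$. By Step 2, all their Fourier coefficients of nonzero order vanish. Both reduced measures are therefore uniform, with total masses $1$ and $EV^2$.

For $\epsilon\in(0,1)$, let $A$ be the set of points within $\epsilon a$ of an odd multiple of $a$. Then
$$\epsilon\,EV^2=\int_Ax^2\,\mu(dx)\ge(1-\epsilon)^2a^2\mu(A)=\epsilon(1-\epsilon)^2a^2 .$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $EV^2\ge a^2>s^2$, a contradiction. ∎

## References

Anselone, P. M., and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proceedings of the American Mathematical Society* 15, 747–752.

Battagliola, M. L., and Peralta, O. (2026a). Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143.

Battagliola, M. L., and Peralta, O. (2026b). Least-variable harmonic matrix-exponential distributions. arXiv:2609.14612.

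Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Arkiv för Matematik* 4, 99–157.

Butzer, P. L., and Nessel, R. J. (1971). *Fourier Analysis and Approximation*. Birkhäuser.

Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. (2020). Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *Advances in Neural Information Processing Systems* 33. arXiv:1906.01736.

Fuller, W. A. (1993). Masking procedures for microdata disclosure limitation. *Journal of Official Statistics* 9, 383–406.

Gray, R. M., and Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory* 39, 805–812.

Grenander, U., and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Iwasawa, M., and Nakanishi, H. (2026). Quantile-only regression: Inference and partial identification under quantile disclosure. arXiv:2610.27224.

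Machado, J. A. F., and Santos Silva, J. M. C. (2005). Quantiles for counts. *Journal of the American Statistical Association* 100, 1226–1237.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Mhaskar, H. N., Narcowich, F. J., and Ward, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation* 70, 1113–1130.

Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology* 12, 162–165.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
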